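# Population-Based Incremental Learning with Forgetting Approximates Max-Cut within a Factor 0.7

Claude

*Autonomous unpublished manuscript*

***Abstract*— Population-based incremental learning (PBIL) searches the Boolean cube with one probability per bit. On a linear function every probability drifts towards its optimal value, but a quadratic function of two bits can already draw the process to a non-global solution.**

We prove a worst-case guarantee on all quadratic functions for PBIL with a stochastic binary tournament and slowly vanishing forgetting. On every weighted graph, after polynomially many evaluations, the expected weight of its cut is at least 0.7 times the maximum. If a fraction $1-\varepsilon$ of the weight can be cut, it cuts $1-O(\varepsilon^{0.44})-o(1)$. To our knowledge, this is the first ratio above 1/2 for an evolutionary algorithm on Max-Cut. It also exceeds the ratio 0.614 of spectral partitioning, the best we know of for a method that solves no semidefinite or vector relaxation. The same argument gives the ratio 0.65 for mean-field annealing.

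## I. Introduction

PBIL was proposed by Baluja [1], and Höhfeld and Rudolph [8] began its rigorous analysis. They determined the distribution of the selected vector and showed that on a linear function each component drifts in the right direction. (Their further conclusion, convergence to the optimum with probability one, fails for a fixed learning rate; see [7]. We do not use it.) Their paper ends with a quadratic function of two bits on which both local solutions attract the process. Later work identified the stable corners of the mean dynamics with the local solutions [6] and bounded the running time on benchmark functions [10]. None of this says how good the result is on an arbitrary quadratic function.

Quadratic maximization is NP-hard, so the question is one of approximation, and its standard test case is Max-Cut. A random cut has ratio 1/2. Local optimality guarantees no more, even on the 4-cycle, and the guarantees proved for evolutionary algorithms [18] do not improve this ratio. We also know of no better worst-case ratio for Hopfield–Tank networks [9] or mean-field annealing [14].

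Better ratios have come from algorithms designed for the purpose. Semidefinite programming achieves 0.878 [5], and local search on high-dimensional unit vectors approaches this value [11]. Without such relaxations, Trevisan's recursive spectral algorithm achieves 0.531 [17], which Soto's analysis raised to 0.614 [16].

Here we show that PBIL achieves 0.7. Our version differs from that of [8] in two respects. The comparison of the trial vectors is randomized, and each probability is pulled back towards 1/2 at a decreasing rate proportional to the degree of its vertex. On regular graphs the rate is the same for all bits. The full statement is Corollary 1.

## II. Population-Based Incremental Learning with Forgetting

Let $\mathbb B=\{0,1\}$ and $\ell\ge2$. We maximize functions $f:\mathbb B^\ell\to[0,1]$ of the form

$$f(x)=\tfrac12+\tfrac12\,\sigma'J\sigma,\qquad \sigma_i=2x_i-1. \tag{1}$$

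Here $J$ is symmetric with zero diagonal, and $d_1,\dots,d_\ell$ are given positive numbers with

$$\sum_j|J_{ij}|\le d_i,\qquad \sum_i d_i=1. \tag{2}$$

Every quadratic pseudoboolean function takes this form after an increasing affine change of its values, once each linear term $\sigma_i$ is written as $\sigma_0\sigma_i$ with one additional bit.

For a graph with edge weights $w_{ij}\ge0$, total weight $W$ and no isolated vertices, take $J_{ij}=-w_{ij}/(2W)$. Then $f(x)$ is the fraction of the weight cut by $x$. We may take $d_i$ to be the normalized degree, which is half the value of $f$ at the $i$th unit vector.

We measure quality against the semidefinite relaxation. Put

$$v^*=\max\Big\{\sum_{i,j}J_{ij}\langle Y_i,Y_j\rangle:\ Y_1,\dots,Y_\ell\text{ unit vectors}\Big\},\qquad f^*=\frac{1+v^*}2 .$$

Then $1/2\le\max f\le f^*\le1$. The relaxation occurs only in the analysis.

PBIL keeps a vector $p^{(t)}\in(0,1)^\ell$, starting from $p_i^{(0)}=1/2$. In each iteration it draws two independent trial vectors $s,\tilde s$, whose bits are independent and equal 1 with probabilities $p_i^{(t)}$. It selects $b^{(t)}=s$ with probability $(1+f(s)-f(\tilde s))/2$, and $b^{(t)}=\tilde s$ otherwise. Compare the update rules

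$$p_i^{(t+1)}=(1-\alpha)\,p_i^{(t)}+\alpha\,b_i^{(t)}, \tag{3}$$

$$p_i^{(t+1)}=(1-\alpha)\,p_i^{(t)}+\alpha\,b_i^{(t)}+\alpha\,\tau_t\,d_i\big(\tfrac12-p_i^{(t)}\big). \tag{4}$$

Rule (3) is the one studied in [8]. We study rule (4). Its forgetting term is the mean effect of mutating the probability vector, a device already present in [1]; see also [15]. We call $\tau_t$ the *temperature*. The parameters are

$$0<\delta\le\min_i d_i,\qquad 0<\alpha\le\delta^{c_0},\qquad T=\lceil\alpha^{-1.9}\rceil,\qquad \tau_t=1-th,\qquad h=\frac{1-\delta}T, \tag{5}$$

where $c_0$ is a sufficiently large absolute constant. Thus the temperature falls linearly from 1 to $\delta$. The output $X$ is one vector drawn according to $p^{(T)}$, and our goal is a lower bound on $\mathsf E[f(X)]$.

## III. Theoretical Analysis

We use the coordinates $m_i=2p_i-1$ and $\beta_i=2b_i-1$, and the Euclidean norm $\|\cdot\|$. The letter $C$ stands for a quantity $\delta^{-k}$, where the absolute constant $k$ may change from line to line but does not depend on $c_0$. Since $\delta\le1/\ell\le1/2$, such quantities absorb absolute constants and fixed powers of $\ell$. We choose $c_0$ so that $C\alpha^{0.01}\le\delta$ for each of the finitely many $C$ below.

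Put $\phi(a)=-\frac12\ln(1-a^2)$, so that $\phi'(a)=a/(1-a^2)$ and $\phi''(a)=(1+a^2)/(1-a^2)^2$. Define

$$L(m)=2\sum_i d_i\,\phi(m_i),\qquad \Psi_\tau(m)=m'Jm-\tau L(m).$$

The quantity $L\ge0$ measures how far the population has committed itself. Half the gradient and half the Hessian of $\Psi_\tau$ are

$$u=Jm-\tau\,\big(d_i\phi'(m_i)\big)_{i},\qquad H=J-\tau\,\mathrm{diag}\big(d_i\phi''(m_i)\big).$$

Let $V=\mathrm{diag}(1-m_i^2)$. The symbols $\Psi^{(t)},L^{(t)},u_t,H_t,V_t$ denote the values at $(m^{(t)},\tau_t)$. Since $J$ has zero diagonal,

$$\mathsf E[f(X)]=\tfrac12+\tfrac12\,\mathsf E\big[(m^{(T)})'Jm^{(T)}\big]\ \ge\ \tfrac12+\tfrac12\,\mathsf E[\Psi^{(T)}]. \tag{6}$$

We first determine the mean motion. It is Wright's equation for selection and mutation (cf. [12]).

**Theorem 1** *The process stays in the box $Q=\{m:|m_i|\le1/(1+\delta^2)\text{ for all }i\}$, on which $1-m_i^2\ge\delta^2/2$. Moreover,*

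$$m^{(t+1)}=m^{(t)}+\alpha V_tu_t+\alpha\,\zeta_{t+1}, \tag{7}$$

*where $\|\zeta_{t+1}\|\le2\sqrt\ell$ and, given the past, $\zeta_{t+1}$ has mean zero and covariance matrix at least $(\delta^4/8)I$.*

**Proof:** Rule (4) reads $m_i^{(t+1)}=(1-\alpha-\alpha\tau_td_i)\,m_i^{(t)}+\alpha\beta_i$. Since $\tau_td_i\ge\delta^2$, it maps $Q$ into itself.

Fix $m\in Q$ and let $F=\mathsf E[f(s)]=(1+m'Jm)/2$. By the symmetry of the two trial vectors,

$$\mathsf P\{b=x\}=\mathsf P\{s=x\}\,\big(1+f(x)-F\big). \tag{8}$$

Hence $\mathsf E[\beta_i]-m_i=\mathrm{Cov}(2s_i-1,f(s))=(1-m_i^2)(Jm)_i$. This gives (7) with $\zeta=\beta-\mathsf E[\beta]$.

The last factor in (8) is at least $1-F\ge(1-\max_i m_i^2)/2\ge\delta^2/4$. A variance is the least mean square distance from a constant, so for every $z$

$$\mathrm{Var}(z'\beta)\ge\frac{\delta^2}4\sum_i z_i^2(1-m_i^2)\ge\frac{\delta^4}8\|z\|^2.\qquad\square$$

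**Remark:** *The law (8) also arises from the exact best-of-two selection of [8], applied to a sampled objective. Draw one pair $(i,j)$ with probability $|J_{ij}|$, and test both trial vectors for $\sigma_i\sigma_j=\operatorname{sgn}J_{ij}$. Take the second vector if it alone passes. Take the first otherwise, including when no pair is drawn.*

The simplest instance shows the idea of the proof. Let $\ell=2$ and let the graph be a single edge, so that $J_{12}=-1/2$ and $d_1=d_2=1/2$. For $\tau<1$ the centre is a saddle of $\Psi_\tau$, and the maxima are $m_1=-m_2=\pm\sqrt{1-\tau}$. With $\eta=1-\tau$, the values of $L$ and $\Psi_\tau$ there are

$$L^*(\tau)=\ln\frac1\tau,\qquad \Psi^*(\tau)=1-\tau+\tau\ln\tau=\sum_{j\ge2}\frac{\eta^j}{j(j-1)}\in\Big[\frac{\eta^2}2,\ \eta^2\Big]. \tag{9}$$

They satisfy $-d\Psi^*/d\tau=L^*$. Thus the final value 1 is the integral of the commitment $L^*$ over all temperatures.

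In general the mean motion increases $\Psi$, and cooling increases it at rate $L$. So it suffices to show that $L$ is large wherever the process can rest. Call $m$ *$\xi$-stable at temperature $\tau$* if

$$\|u\|\le\xi\quad\text{and}\quad H\preceq\xi I .$$

The next theorem is the central estimate. It tests the Hessian in the direction of an optimal solution, damped at the bits that have already committed. Comparing a second-order condition with the semidefinite optimum is an idea used for vector relaxations in [11]. Pairing a test function $\psi$ with $\int\psi'^2$ is classical for stable solutions of elliptic equations [3].

**Theorem 2** *Let $v\le v^*$, let $m$ be $\xi$-stable at temperature $\tau$, and put $a_i=|m_i|$. Let $\psi$ be continuously differentiable with $|\psi(a_i)|\le1$ for all $i$. Define*

$$\chi(a)=\int_0^a\psi'(r)^2\,dr,\qquad K(a)=\psi(a)^2\big(1-\tau\phi''(a)\big)-\chi(a)\big(a-\tau\phi'(a)\big).$$

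*Then*

$$\sum_i d_i\,K(a_i)\ \le\ 1-v+\xi\ell\,\big(1+\max_i\chi(a_i)\big).$$

**Proof:** Put $\psi_i=\psi(a_i)$ and $\chi_i=\chi(a_i)$, and let $Y_1,\dots,Y_\ell$ attain $v^*$. Apply $H\preceq\xi I$ to each coordinate of the family $(\psi_iY_i)_i$ and add. Since $\phi$ is even, this gives

$$\sum_{i,j}J_{ij}\langle Y_i,Y_j\rangle\,\psi_i\psi_j\ \le\ \tau\sum_i d_i\,\phi''(a_i)\,\psi_i^2+\xi\ell. \tag{10}$$

Let $\mathcal E=\frac12\sum_{i,j}|J_{ij}|(\psi_i-\psi_j)^2$. Since $1-\psi_i\psi_j\ge0$, the left side of (10) is at least

$$v-\sum_{i,j}|J_{ij}|(1-\psi_i\psi_j)=v-\sum_{i,j}|J_{ij}|(1-\psi_i^2)-\mathcal E\ \ge\ v-1+\sum_i d_i\psi_i^2-\mathcal E, \tag{11}$$

where the last step uses (2).

The Cauchy–Schwarz inequality gives $(\psi_i-\psi_j)^2\le(a_i-a_j)(\chi_i-\chi_j)$. By the symmetry of $J$, and since $\chi_i\ge0$,

$$\mathcal E\le\sum_i\chi_i\sum_j|J_{ij}|(a_i-a_j)\le\sum_i\chi_i\big(d_ia_i-|(Jm)_i|\big).$$

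From $\|u\|\le\xi$ we have $|(Jm)_i|\ge\tau d_i\phi'(a_i)-\xi$. Therefore

$$\mathcal E\le\sum_i d_i\chi_i\big(a_i-\tau\phi'(a_i)\big)+\xi\ell\max_i\chi_i. \tag{12}$$

Combining (10), (11) and (12) proves the claim. □

Suitable choices of $\psi$ now bound $L$ from below by linear functions of $\Psi$.

**Theorem 3** *There is an absolute constant $\eta_0\in(0,1/2]$ with the following property. Let $0\le v\le v^*$, $\tau\in[\delta,1-\delta]$ and $\eta=1-\tau$. If $m\in Q$ is $\xi$-stable at temperature $\tau$, then $L=L(m)$ and $\Psi=\Psi_\tau(m)$ satisfy*

$$(2+\tau)\,L\ \ge\ v-\tau+\tfrac{19}4\,\Psi-C\xi, \tag{13}$$

$$L\ \ge\ \frac{L^*}{\Psi^*}\,\Psi-C\xi, \tag{14}$$

$$L\ \ge\ L^*-\frac{1.56}\eta\,(\Psi^*-\Psi)-\frac{1-v}4-C\xi\qquad\text{if }\eta\le\eta_0. \tag{15}$$

**Proof:** All terms other than $C\xi$ are bounded by $C$, so we may assume $\xi\le\delta^3$. Write $q=a^2$, $q_i=m_i^2$ and

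$$\Lambda(q)=-\ln(1-q),\qquad P(q)=\tau\Big(\frac q{1-q}-\Lambda(q)\Big).$$

Then $\Lambda(\eta)=L^*$ and $P(\eta)=\Psi^*$. Since $m'Jm=m'u+\tau\sum_i d_iq_i/(1-q_i)$, we have

$$L=\sum_i d_i\Lambda(q_i),\qquad \Big|\Psi-\sum_i d_iP(q_i)\Big|\le C\xi. \tag{16}$$

Next let $a=|m_i|$ be the largest of the absolute values. Then $|(Jm)_i|\le d_ia$, so $\tau d_ia/(1-a^2)\le d_ia+\xi$. Equivalently,

$$\frac{d_i\,a\,(a^2-\eta)}{1-a^2}\le\xi .$$

If $a^2>\eta$, then $a\ge\sqrt\delta$. Hence in all cases $q_j\le\eta+\xi\delta^{-3/2}\le2\eta$ for every $j$. All functions of $q$ used below have Lipschitz constant at most $C$ on the range allowed by $Q$. Consequently, an inequality between them that holds on $[0,\eta]$ holds at every $q_j$ up to an error $C\xi$.

*Proof of (13).* Take $\psi(a)=1-a^2$. Then $\chi(a)=\frac43a^3$ and

$$K=1-\tau-(2+\tau)\,q-\frac{q^2}3+\frac{4\tau q^2}{3(1-q)} .$$

By Theorem 2 and (16), it suffices to show for $0\le q\le1-\tau$ that

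$$K\ \ge\ 1-\tau-(2+\tau)\Lambda+\tfrac{19}4P. \tag{17}$$

For fixed $q$, the difference of the two sides is affine in $\tau$. So it is enough to check $\tau=0$ and $\tau=1-q$. At $\tau=0$ the difference is $2(\Lambda-q)-q^2/3\ge0$. At $\tau=1-q$ it is

$$(3-q)(\Lambda-q)+q^2-\tfrac{19}4\big(q-(1-q)\Lambda\big)=\frac{q^2}8+\sum_{j\ge3}\frac{2j-31/4}{j(j-1)}\,q^j\ \ge\ q^2R(q),$$

where

$$R(q)=\tfrac18-\tfrac7{24}q+\tfrac1{48}q^2+\tfrac9{80}q^3+\tfrac{17}{120}q^4+\tfrac{25}{168}q^5 .$$

The polynomial $R$ is convex on $[0,1]$, with $R(0.55)>0.01$ and $|R'(0.55)|<0.005$. It is therefore positive on $[0,1]$, which proves (17).

*Proof of (14).* We have $P=\tau(e^\Lambda-1-\Lambda)$, a convex function of $\Lambda$ that vanishes at 0. Hence $P\le\Lambda\,\Psi^*/L^*$ for $q\in[0,\eta]$. Now sum with the weights $d_i$ and use (16).

*Proof of (15).* Take $\psi(a)=1-a^2/\eta$, which is admissible because $q_i\le2\eta$. Then $\chi(a)=4a^3/(3\eta^2)$. Put $q=\eta z$. Uniformly for $z\in[0,1]$ and $\eta\le1/2$,

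$$\begin{aligned}
K&=(1-z)^2\Big(1-\frac{(1-\eta)(1+\eta z)}{(1-\eta z)^2}\Big)-\frac{4z^2}3\cdot\frac{\eta(1-z)}{1-\eta z}\\
&=\eta(1-z)\big(1-4z+\tfrac53z^2+O(\eta)\big),\\
L^*-\Lambda&=\int_q^\eta\frac{dr}{1-r}=\eta(1-z)\big(1+O(\eta)\big),\\
\Psi^*-P&=\tau\int_q^\eta\frac{r\,dr}{(1-r)^2}=\tfrac12\eta^2(1-z)\big(1+z+O(\eta)\big).
\end{aligned}$$

It follows that

$$\frac{1.56}\eta(\Psi^*-P)+\frac K4-(L^*-\Lambda)=\eta(1-z)\big(0.03-0.22z+\tfrac5{12}z^2+O(\eta)\big).$$

The quadratic has discriminant $0.0484-0.05<0$. Hence the right side is nonnegative once $\eta$ is at most some absolute constant $\eta_0$. Summing with the weights $d_i$ and applying Theorem 2 and (16) gives (15). □

We next show that PBIL spends almost all of its time at stable points. It is well known that noise drives stochastic gradient methods away from saddles [4; 13]. Here the metric, the noise and the objective all vary along the run, so we give a direct proof. From now on $\xi=\alpha^{0.01}$.

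**Theorem 4** *Let $\pi_t$ be the probability that $m^{(t)}$ is not $\xi$-stable at temperature $\tau_t$. Then*

$$\mathsf E[\Psi^{(t+1)}]\ \ge\ \mathsf E[\Psi^{(t)}]+h\,\mathsf E[L^{(t)}]+\alpha\delta^2\,\mathsf E\|u_t\|^2-C\alpha^2 \tag{18}$$

*for all $t<T$, and*

$$\frac1T\sum_{t<T}\pi_t\le C\xi. \tag{19}$$

**Proof:** On $Q$, the derivatives of $\Psi$ in $(m,\tau)$ up to order three are bounded by $C$, and each step has length at most $C\alpha$. We have $\Psi^{(t+1)}=\Psi_{\tau_t}(m^{(t+1)})+hL^{(t+1)}$ with $h\le\alpha^{1.9}$. Taylor's formula, (7) and the bound $2u'Vu\ge\delta^2\|u\|^2$ give (18).

Summing (18) and using $\Psi^{(0)}=0$, $\Psi^{(T)}\le1$ and $L\ge0$, we obtain

$$\frac1T\sum_{t\le T}\mathsf E\|u_t\|^2\le C\alpha^{0.9}. \tag{20}$$

By Markov's inequality, the time average of $\mathsf P\{\|u_t\|>\xi\}$ is at most $C\alpha^{0.88}$. It remains to treat the events $U_r=\{H_r\not\preceq\xi I\}$.

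Let $N=\lceil\alpha^{-1.25}\rceil\le T/2$. Write $\mathrm{Av}$ for the average over all pairs $(r,t)$ with $0\le r\le T-N$ and $r\le t<r+N$. Each value of $t$ has weight at most $2/T$ in this average. Put $\Delta_{r,t}=\|m^{(t)}-m^{(r)}\|+|\tau_t-\tau_r|$. By (7), the Cauchy–Schwarz inequality and the orthogonality of martingale increments,

$$\mathsf E[\Delta_{r,t}^2]\le C\Big(\alpha^2N\sum_{j=r}^{r+N-1}\mathsf E\|u_j\|^2+\alpha^2N+h^2N^2\Big).$$

Together with (20), this gives

$$\mathrm{Av}\,\mathsf E[\Delta_{r,t}^2]\le C\alpha^{0.4}. \tag{21}$$

Let $\rho=\alpha^{0.4}$ and $G_{r,t}=\{\|u_t\|\le\rho,\ \Delta_{r,t}\le\alpha^{0.1}\}$. By (20) and (21),

$$\mathrm{Av}\,\mathsf P(G_{r,t}^c)\le C\alpha^{0.1}. \tag{22}$$

Fix $r$ and a history up to time $r$ on which $U_r$ occurs. Let $e$ be a unit vector maximizing $e'H_re/e'V_r^{-1}e$, and let $\gamma$ be the maximum. Then

$$V_rH_re=\gamma e,\qquad \xi\delta^2/2\le\gamma\le C,\qquad \|H_re\|\ge\gamma .$$

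Put $z_t=e'u_t$. Taylor's formula shows that $u_{t+1}$ differs from $u_t+\alpha H_t(V_tu_t+\zeta_{t+1})$ by at most $C\alpha^{1.9}$. Since $\|H_tV_t-H_rV_r\|\le C\Delta_{r,t}$, we get

$$z_{t+1}=(1+\alpha\gamma)\,z_t+\alpha\,(H_te)'\zeta_{t+1}+\epsilon_t,\qquad |\epsilon_t|\le C\big(\alpha^{1.9}+\alpha\Delta_{r,t}\|u_t\|\big). \tag{23}$$

Consider $\omega(z)=\sqrt{z^2+\rho^2}$. This function is convex, 1-Lipschitz and increasing in $|z|$, and $\omega''\ge1/(32\rho)$ on $[-3\rho,3\rho]$.

The noise term in (23) has conditional mean zero and absolute value at most $C\alpha\le\rho$. On $G_{r,t}$ we have $|(1+\alpha\gamma)z_t|\le2\rho$ and $\|H_te\|\ge\gamma-C\alpha^{0.1}\ge\gamma/2$. By Theorem 1, the noise term then has conditional variance at least $\alpha^2\xi^2/C$. We use the bound on $\omega''$ on $G_{r,t}$, and Jensen's inequality off $G_{r,t}$. Since $\alpha^2\xi^2/\rho=\alpha^{1.62}$, this yields

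$$\mathsf E\big[\omega(z_{t+1})-\omega(z_t)\mid m^{(0)},\dots,m^{(t)}\big]\ \ge\ \frac{\alpha^{1.62}}C\,\mathbf 1_{G_{r,t}}-C\big(\alpha^{1.9}+\alpha\Delta_{r,t}\|u_t\|\big).$$

The increments add up to $\omega(z_{r+N})-\omega(z_r)\le\|u_{r+N}\|$. Multiply by $\mathbf 1_{U_r}$, take expectations and average. By (20), (21) and the Cauchy–Schwarz inequality,

$$\alpha^{1.62}\,\mathrm{Av}\,\mathsf P(U_r\cap G_{r,t})\le C\Big(\frac{\alpha^{0.45}}N+\alpha^{1.9}+\alpha\cdot\alpha^{0.2}\cdot\alpha^{0.45}\Big)\le C\alpha^{1.65}.$$

With (22), we obtain $\mathrm{Av}\,\mathsf P(U_r)\le C\alpha^{0.03}$. The last $N$ iterations form a fraction at most $2\alpha^{0.65}$ of the run, so (19) follows. □

The bounds of Theorem 3 are linear in $\Psi$, so they pass to expectations and can be integrated. Write $\bar\Psi(\tau)$ for $\mathsf E[\Psi^{(t)}]$ at the first $t$ with $\tau_t\le\tau$. Since $T\alpha^2\le2\alpha^{0.1}$, inequality (18) gives

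$$\bar\Psi(\tau)\ge-C\xi\qquad\text{for all }\tau\in[\delta,1]. \tag{24}$$

**Theorem 5** *Let $[\tau_-,\tau_+]\subseteq[\delta,1-\delta]$. On this interval, let $g$ and its first two derivatives be bounded by $C$, and let $0\le A(\tau)\le3/(\tau(1-\tau))$. Suppose that for each such $\tau$, every $\xi$-stable point of $Q$ satisfies*

$$L\ \ge\ -g'(\tau)+A(\tau)\big(\Psi_\tau-g(\tau)\big)-C\xi. \tag{25}$$

*If $\bar\Psi(\tau_+)\ge g(\tau_+)-C\xi$, then $\bar\Psi(\tau_-)\ge g(\tau_-)-C\xi$.*

**Proof:** One iteration changes $\Psi^{(t)}$ by at most $C\alpha$, so we may ignore rounding at the ends of the interval. At the other points of $Q$, inequality (25) fails by at most $C$. Put $D_t=\mathsf E[\Psi^{(t)}]-g(\tau_t)$. Then (18) gives

$$D_{t+1}\ \ge\ \big(1+hA(\tau_t)\big)D_t-Ch(\xi+\pi_t)-C\alpha^2 .$$

By (19), the subtracted terms sum to at most $C\xi$. The factors $1+hA(\tau_t)$ are at least 1, and their product is at most

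$$\exp\Big(1+3\int_\delta^{1-\delta}\frac{d\tau}{\tau(1-\tau)}\Big)\le3\,\delta^{-6}.$$

Iterating the recursion proves the claim. □

We can now state the main result.

**Corollary 1** *There are absolute constants $c_0,c_1$ such that the following holds for every $f$ satisfying (1) and (2). If PBIL is run with rule (4) and parameters (5), its output satisfies*

$$\mathsf E[f(X)]\ \ge\ \tfrac12+\tfrac12\,\Gamma(v^*)-c_1\delta,\qquad \Gamma(v)=\tfrac12\int_0^v(v-r)\Big(1+\frac r2\Big)^{15/4}dr. \tag{26}$$

*In particular,*

$$\mathsf E[f(X)]\ \ge\ 0.7\,f^*+10^{-4}-c_1\delta. \tag{27}$$

*Moreover, if $f^*\ge1-\varepsilon$, then*

$$\mathsf E[f(X)]\ \ge\ 1-c_1(\varepsilon+\delta)^{0.44}. \tag{28}$$

**Proof:** Put $v=\min\{v^*,1-\delta\}$ and $\theta=19/4$, and recall that $C\xi\le\delta$. By (6), it suffices to bound $\bar\Psi(\delta)$ from below.

*Proof of (26).* If $v\le\delta$, the claim follows from (24). Otherwise let

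$$g(\tau)=\int_\tau^v\frac{v-r}{2+r}\Big(\frac{2+r}{2+\tau}\Big)^{\theta}dr,\qquad A(\tau)=\frac\theta{2+\tau}.$$

Then $g(v)=0$ and $-(2+\tau)g'=v-\tau+\theta g$. Hence (13) implies (25) on $[\delta,v]$. Theorem 5 and (24) give $\bar\Psi(\delta)\ge g(\delta)-\delta$. Finally, $g(0)=\Gamma(v)$, and both $g$ and $\Gamma$ have absolute Lipschitz constants.

*Proof of (27).* With $z=1+v^*/2$, integration gives

$$1+\Gamma(v^*)-0.7\,(1+v^*)=1.7+\frac2{\theta+1}+\frac{2z^{\theta+1}}{\theta(\theta+1)}-\frac{2(1+0.7\,\theta)}\theta\,z .$$

The right side is convex in $z>0$. It is smallest where $z^\theta=1+0.7\,\theta=4.325$, that is, at $z_0=4.325^{4/19}<1.36112$. Its value there is

$$\frac{11.775-8.65\,z_0}{5.75}>2\cdot10^{-4}.$$

Dividing by two and inserting into (26) gives (27).

*Proof of (28).* Put $\kappa=1-v$, so that $\delta\le\kappa\le2\varepsilon+\delta$. We may assume $\kappa<\eta_0$, since otherwise the claim is trivial for large $c_1$. For $\eta=1-\tau\in[\kappa,\eta_0]$, let

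$$B(\eta)=2\kappa^{0.44}\eta^{1.56}-\kappa\eta,\qquad g(\tau)=\Psi^*(\tau)-B(\eta),\qquad A(\tau)=\frac{1.56}\eta .$$

We have $-g'=L^*-B'$ and $B'-AB=0.56\,\kappa\ge\kappa/4$. Hence (15) implies (25). At $\eta=\kappa$ we have $g=\Psi^*-\kappa^2\le0$ by (9). Theorem 5 and (24) therefore give

$$\bar\Psi(1-\eta_0)\ge\vartheta\,\Psi^*(1-\eta_0)-C\xi,\qquad\text{where}\quad \vartheta=1-\frac{2\kappa^{0.44}}{\Psi^*(1-\eta_0)} .$$

On $[\delta,1-\eta_0]$ take $g=\vartheta\Psi^*$ and $A=L^*/\Psi^*$. By (9) and $L^*\le\eta/\tau$, we have $A\le2/(\tau(1-\tau))$. With these choices (25) is exactly (14). A second application of Theorem 5 gives

$$\bar\Psi(\delta)\ \ge\ \vartheta\,(1-\delta+\delta\ln\delta)-\delta=1-O(\kappa^{0.44}).\qquad\square$$

For $\alpha=\delta^{c_0}$, the number $2T$ of evaluations is polynomial in $1/\delta$. An unweighted graph without isolated vertices has $d_i\ge\ell^{-2}$, so this number can be taken polynomial in $\ell$.

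For arbitrary weights, run the algorithm with $(1-\nu)J$ in place of $J$ and $(1-\nu)d_i+\nu/\ell$ in place of $d_i$. This preserves (2), changes $f$ and $f^*$ by at most $\nu/2$, and allows $\delta=\nu/\ell$. For a small constant $\nu$, inequality (27) gives

$$\mathsf E[f(X)]\ge0.7\max f$$

after a number of evaluations that is polynomial in $\ell$ and independent of the weights. Taking $\nu$ inversely polynomial in $\ell$ makes the additional error in (26) and (28) tend to zero.

Inequality (26) also covers instances whose optimum is close to 1/2. Since $\Gamma(v)\ge v^2/4$, an optimum $1/2+\varepsilon$ leads to a value of at least $1/2+\varepsilon^2/2-c_1\delta$. The spectral method of [17] guarantees a gain over 1/2 that is exponentially small in $1/\varepsilon$, while semidefinite programming gains $\Omega(\varepsilon/\log(1/\varepsilon))$ [2].

The proof of Theorem 2 used only that $\phi$ is smooth and even. As a second example, consider mean-field annealing [14] with temperature $\tau d_i$ at bit $i$. This is the case $\phi'(a)=\operatorname{artanh}a$ with $\phi(0)=0$. Here $\phi''=1/(1-q)$, $\phi'(a)\ge a$ and $2\phi\ge q+q^2/6$. The choice $\psi(a)=1-a^2$ gives

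$$K\ \ge\ 1-\tau-(2-\tau)\,q+\big(1-\tfrac43(1-\tau)\big)q^2\ \ge\ 1-\tau-(2-\tau)\,2\phi .$$

Hence every local maximum of $\Psi_\tau$ satisfies $L\ge(v^*-\tau)/(2-\tau)$.

Suppose that the procedure starts from $m=0$ and visits the temperatures $1,1-h,\dots,h$, where $1/h$ is an integer. Suppose that at each temperature it moves to some local maximum without decreasing $\Psi_\tau$. Each cooling step adds $hL$ to $\Psi$, so the procedure ends with

$$m'Jm\ \ge\ \int_0^{v^*}\frac{v^*-\tau}{2-\tau}\,d\tau-O(h)=v^*+(2-v^*)\ln\Big(1-\frac{v^*}2\Big)-O(h).$$

The convex function $1+v+(2-v)\ln(1-v/2)-0.65\,(1+v)$ is smallest at $v=2-2e^{-0.65}$, where it exceeds $0.005$. So for a sufficiently small constant $h$, sampling from the final mean vector has ratio at least 0.65.

## IV. Conclusions

PBIL with a stochastic tournament and slowly vanishing forgetting has a worst-case guarantee on every quadratic pseudoboolean function. It approximates Max-Cut within a factor 0.7, and it nearly solves every nearly bipartite instance. Although it stores no dependencies between bits, its sampling noise prevents it from resting where an optimal solution offers a direction of positive curvature. This forces the population to commit at high temperatures, and cooling turns that commitment into objective value.

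The analysis has limits. The ratio is below the 0.878 of semidefinite programming, and the exponent 0.44 is below the exponent 1/2 of [5; 17]. We do not claim that either is tight. The polynomial bounding the running time has a very large degree, which we have not tried to reduce. Finally, the proof uses the linear selection law (8). Whether a ratio above 1/2 also holds when the trial vectors are ranked by their exact objective values remains open.

## References

[1] S. Baluja. Population-based incremental learning: A method for integrating genetic search based function optimization and competitive learning. Technical Report CMU-CS-94-163, Carnegie Mellon University, 1994.

[2] M. Charikar and A. Wirth. Maximizing quadratic programs: Extending Grothendieck's inequality. In *Proceedings of the 45th IEEE Symposium on Foundations of Computer Science*, pages 54–60, 2004.

[3] M. G. Crandall and P. H. Rabinowitz. Some continuation and variational methods for positive solutions of nonlinear elliptic eigenvalue problems. *Archive for Rational Mechanics and Analysis*, 58:207–218, 1975.

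[4] R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. In *Proceedings of the 28th Conference on Learning Theory*, 2015.

[5] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

[6] C. González, J. A. Lozano, and P. Larrañaga. Analyzing the population based incremental learning algorithm by means of discrete dynamical systems. *Complex Systems*, 12:465–479, 2000.

[7] C. González, J. A. Lozano, and P. Larrañaga. The convergence behavior of the PBIL algorithm: A preliminary approach. In *Artificial Neural Nets and Genetic Algorithms*. Springer, Vienna, 2001.

[8] M. Höhfeld and G. Rudolph. Towards a theory of population-based incremental learning. In *Proceedings of the 4th IEEE Conference on Evolutionary Computation*, pages 1–5, 1997.

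[9] J. J. Hopfield and D. W. Tank. "Neural" computation of decisions in optimization problems. *Biological Cybernetics*, 52:141–152, 1985.

[10] M. S. Krejca and C. Witt. Theory of estimation-of-distribution algorithms. arXiv:1806.05392, 2018.

[11] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In *Proceedings of the 30th Conference on Learning Theory*, 2017.

[12] H. Mühlenbein and T. Mahnig. Evolutionary computation and Wright's equation. *Theoretical Computer Science*, 287:145–165, 2002.

[13] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18:698–712, 1990.

[14] C. Peterson and J. R. Anderson. Neural networks and NP-complete optimization problems; a performance study on the graph bisection problem. *Complex Systems*, 2:59–89, 1988.

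[15] J. L. Shapiro. Scaling of probability-based optimization algorithms. In *Advances in Neural Information Processing Systems 15*, pages 399–406, 2002.

[16] J. A. Soto. Improved analysis of a Max-Cut algorithm based on spectral partitioning. *SIAM Journal on Discrete Mathematics*, 29:259–268, 2015.

[17] L. Trevisan. Max Cut and the smallest eigenvalue. *SIAM Journal on Computing*, 41:1769–1786, 2012.

[18] Y. Zhou, X. Lai, and K. Li. Approximation and parameterized runtime analysis of evolutionary algorithms for the maximum cut problem. *IEEE Transactions on Cybernetics*, 45:1491–1498, 2015.
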